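# Conservative Tracking and the Arrow of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A tracker is conservative if it changes its hypothesis only after a mistake. We determine what this restriction costs, for every concept class and every instance distribution. Let the concept be driven by a hidden, lazy Markov chain, and let $\mu$ be the best mistake rate of any tracker. If the chain is reversible, a conservative tracker attains rate $O(\mu)$. For an arbitrary lazy chain it attains $O(\mu^{3/4})$. Between these extremes the loss is governed, up to a logarithm, by the fourth root of the entropy produced per unavoidable mistake. The constants are absolute, and rotating half-planes show that the exponents are optimal. All of the upper bounds are attained by one deterministic tracker, which does not know the chain and discards every example that it labels correctly.

## 1 INTRODUCTION

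We want to know when it pays to anticipate the motion of a changing concept. Kuh, Petsche and Rivest (1991) analyzed conservative trackers, which wait for a mistake before they react. For half-planes moving by $\gamma$ per round, they found mistake rates of order $\gamma^{1/2}$ against steady rotation and $\gamma^{2/3}$ against a random walk. They singled out conservatism as their strongest assumption and left open how much is lost by making it.

In general the loss is unlimited, since a concept that follows a fixed schedule can be predicted perfectly. We show that a large loss requires drift that looks different when played backward. Let $\mu$ and $\mu_c$ be the optimal mistake rates of unrestricted and of conservative trackers against a lazy Markov adversary. Let $\eta$ be the adversary's irreversibility, which is at most its entropy production per round. Our results are as follows.

| Adversary | Upper bound on $\mu_c$ | Optimality |
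|---|---|---|
| reversible | $O(\mu)$ | up to a constant |
| arbitrary | $O(\mu^{3/4})$ | up to a constant |
| irreversibility $\eta$ | $O\big(\mu^{3/4}(\mu+\eta)^{1/4}\log(2/\mu)\big)$ | up to the logarithm |

The bounds hold for each adversary separately. They do not depend on the VC dimension, the number of hidden states or the mixing time. The two exponents found for half-planes turn out to be extremal among all concept classes, since $\gamma^{1/2}=(\gamma^{2/3})^{3/4}$.

For a fixed concept and worst-case instances, conservatism costs nothing (Littlestone, 1989). That argument deletes the correctly labeled examples, which is not possible when the timing and distribution of the examples matter. Helmbold and Long (1994), Long (1999) and Hanneke, *et al.* (2015) bound mistake rates in terms of the VC dimension and the speed of the drift, so their bounds do not measure the value of predicting it. Freund and Mansour (1997) show that persistent drift can be exploited, and Vicente, *et al.* (1998) compare particular perceptron rules under particular drifts. We know of no earlier general comparison of the two optimal rates.

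We borrow several techniques. Section 3.1 uses the weighted voting of Littlestone and Warmuth (1994), and its treatment of hypotheses within the class resembles that of Angluin and Dohrn (2017). Section 3.2 uses reflection positivity (Fröhlich, *et al.*, 1978). Forward and backward processes are also paired by Naor, *et al.* (2006) to bound the displacement of reversible chains. Section 3.3 is in the spirit of the thermodynamic uncertainty relation (Barato and Seifert, 2015), and bounds a probability current as in Shiraishi, *et al.* (2016).

## 2 DEFINITIONS

Instances $x_t$ are drawn independently from a fixed distribution $P_X$ on a standard Borel space $X$. Concepts and hypotheses are measurable maps $X\to\{0,1\}$, and $d(c,c')=P_X[c\ne c']$. The sequence $\mathbf c=(c_t)$ of active concepts is independent of the instances. In round $t$ a tracker holds a hypothesis $h_t$, predicts $h_t(x_t)$, and then receives $c_t(x_t)$.

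A tracker may know $P_X$, use random bits, and take unlimited time and memory. We write $M_T(\mathcal L)$ for the expected number of mistakes of the tracker $\mathcal L$ in the first $T$ rounds. Its *mistake rate* is $\limsup_T M_T(\mathcal L)/T$. All constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

A tracker is *conservative* if $h_{t+1}=h_t$ whenever it is correct in round $t$. It is *mistake-driven* if $h_t$ is a deterministic function of $t$ and of the list of its earlier mistakes, each recorded with its time, instance and label. Our lower bounds require only the first property. Our final tracker has both.

To measure how much a concept sequence moves, define the *spread* of a finite interval $I$ of rounds by
$$V(I)=\min_f\sum_{t\in I}d(c_t,f).$$
The pointwise majority attains the minimum. The spread of $I$ is at least the sum of the spreads of any disjoint subintervals. A *move* is an interval of spread greater than 1, and $N(I)$ is the largest number of disjoint moves in $I$. Thus $N(I)\le V(I)$, and for adjacent intervals,
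$$N(I)+N(I')\le N(I\cup I')\le N(I)+N(I')+1.\tag{1}$$
We abbreviate $N([1,T])$ to $N_T$.

A *Markov adversary* runs a stationary Markov chain $(Z_t)_{t\in\mathbb Z}$ on a finite set, with transition matrix $K$ and stationary law $\pi$. The concept $c_t$ is a fixed function of the hidden state $Z_t$. The adversary is *lazy* if $K(z,z)\ge1/2$ for all $z$. Put $q(z,z')=\pi(z)K(z,z')$ and define the *irreversibility*
$$\eta=\sum_{z,z'}\frac{(q(z,z')-q(z',z))^2}{q(z,z')+q(z',z)},$$
with $0/0=0$. The adversary is *reversible* if $\eta=0$. The benign random walk of Kuh, *et al.* is an example. Since $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$, the irreversibility is at most the entropy production $\sum q(z,z')\ln\frac{q(z,z')}{q(z',z)}$.

We put
$$\gamma=\mathbb E\,d(c_0,c_1),\qquad \nu=\lim_{T\to\infty}\mathbb E N_T/T.$$
The limit exists by (1).

Let $\mathcal B$ be the Bayes rule, which predicts the more probable label given the infinite past of examples. Its mistake probability is the same in every round, and we call it $\mu$. No tracker does better in any round. By martingale convergence, the Bayes rule based on the last $m$ examples has mistake probability tending to $\mu$. Hence $\mu$ is the optimal mistake rate. We let $\mu_c$ be the infimum of the mistake rates of conservative trackers.

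Against a lazy adversary, a predictor that is told $Z_{t-1}$ does best to use $c_{t-1}$. Therefore
$$\gamma\le\mu\qquad\text{for lazy adversaries.}\tag{2}$$

Finally, we need to compare predictions over several rounds. Let $\xi=(\xi_1,\xi_2,\dots)$ be fresh independent instances. A *forecast* is a map from $\xi$ to a binary sequence. Define the pseudometric
$$\rho_r(F,G)=\Pr_\xi[\,F(\xi)\text{ and }G(\xi)\text{ differ in their first }r\text{ places}\,].$$
A concept sequence $(e_j)$ gives the forecast $(e_j(\xi_j))$. For two such forecasts,
$$1-e^{-D}\le\rho_r\le D,\qquad\text{where } D=\sum_{j\le r}d(e_j,e_j').\tag{3}$$

Let $B_s$ be the forecast given by $c_{s+1},c_{s+2},\dots$. Let $F_s$ be the forecast obtained by continuing $\mathcal B$ after round $s$ on $\xi$, feeding it its own predictions as labels. Such a run coincides with a real one until the first mistake. So $\rho_r(F_s,B_s)$ is the probability that $\mathcal B$ errs in $(s,s+r]$, given the chain and the instances through round $s$.

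## 3 ANALYSIS

We first show that the cost of conservatism is the number of moves. We then bound the number of moves in terms of the mistakes of $\mathcal B$.

### 3.1 ARBITRARY CONCEPT SEQUENCES

Fix $\mathbf c$. During a move, a conservative tracker either makes a mistake or keeps one hypothesis. In the second case $\sum d(h_t,c_t)>1$ over the move. Since $M_T=\mathbb E\sum_{t\le T}d(h_t,c_t)$, every conservative tracker satisfies
$$M_T\ge N_T/2.\tag{4}$$
This holds even if the tracker knows $\mathbf c$ in advance. The matching upper bound takes two constructions.

#### 3.1.1 Voting among simulated runs

Let $\mathcal L$ be any tracker, and let $H_T(\mathcal L)$ be its expected number of hypothesis changes in the first $T$ rounds. Without reference to $\mathbf c$ or $T$, we construct:

* **(a)** a mistake-driven tracker with $O(M_T(\mathcal L))$ expected mistakes;
* **(b)** a conservative, mistake-driven tracker with $O(M_T(\mathcal L)+H_T(\mathcal L))$ expected mistakes.

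Call the new tracker the *master*. It maintains the law $Q$ of a random simulated run of $\mathcal L$. In round $t$, let $g$ be the master's hypothesis and $h$ the simulated one.

* If the master errs on $x_t$ and $h(x_t)=g(x_t)$, the run receives the real example and one penalty.
* Otherwise the run receives a fresh instance $x'\sim P_X$, labeled $h(x')$ with probability $7/8$ and $g(x')$ with probability $1/8$.

In case (b), the run also receives a penalty whenever its hypothesis changes.

A run with $\kappa$ penalties has weight $8^{-\kappa}$, and $W=\mathbb E_Q8^{-\kappa}$ is the total weight. The *vote* is the pointwise weighted majority of the current simulated hypotheses. In case (a) the master adopts the vote in every round. In case (b) it does so only in round 1 and in rounds that follow a mistake. The law $Q$ up to any round depends only on the master's mistakes so far, so the master is mistake-driven.

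Suppose that the master errs on $x_t$. When its vote was taken, at least half of the weight agreed with the vote at $x_t$. Each of those runs has since changed its hypothesis or now shares the mistake, and is penalized in either case. Thus $W$ has been multiplied by at most $\frac12+\frac1{16}$. If the master makes $m$ mistakes in $T$ rounds, then
$$W\le(9/16)^m.\tag{5}$$

To bound $W$ from below, we define a second law $Q'$ for the simulated run, given the real instances. In round $t$ let
$$E=\{x:h(x)=g(x)\ne c_t(x)\}.$$
If $x_t\in E$, the run receives the real example, as under $Q$. Otherwise it receives an instance drawn from $P_X$ conditioned on the complement of $E$, labeled by $c_t$.

After averaging over $x_t$, the instance received has law $P_X$ given the past, and its label is correct. So under $Q'$, averaged over the real instances, the simulation is a true run of $\mathcal L$ on $\mathbf c$. Its expected number of penalties is at most $M_T(\mathcal L)+H$, where $H=0$ in case (a) and $H=H_T(\mathcal L)$ in case (b).

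Put $p=P_X[E]$. Given the past, the expected contribution of round $t$ to $\ln(dQ'/dQ)$ is
$$(1-p)\ln\frac1{1-p}+P_X[h\ne c_t=g]\ln8+P_X[g\ne c_t=h]\ln\frac87 .$$
The first term is at most $p$, so the sum is at most $d(h,c_t)\ln8+d(g,c_t)\ln\frac87$.

Jensen's inequality gives $-\ln W\le\mathbb E_{Q'}[\kappa\ln8+\ln(dQ'/dQ)]$. Averaging over the real instances and using (5), we get
$$\mathbb Em\cdot\ln\tfrac{16}9\le(2M_T(\mathcal L)+H)\ln8+\mathbb Em\cdot\ln\tfrac87.\tag{6}$$
Since $16/9>8/7$, this proves (a) and (b).

If all the $c_t$ lie in a known finite class $C$, the master can use the member $g\in C$ nearest to the vote $v$. From $d(g,v)\le d(c_t,v)$ we get $P_X[v=g\ne c_t]\ge\frac12d(g,c_t)$. The argument for (5) applies to the mistakes with $v(x_t)=g(x_t)$, which are at least half of all mistakes in expectation. This halves the left side of (6), which suffices because $4/3>8/7$.

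#### 3.1.2 Slowing a tracker down

Apply (a) to $\mathcal L$ to obtain $\mathcal L_1$. The mistakes of $\mathcal L_1$ divide time into *epochs*, each ending with a mistake or with round $T$. Since $\mathcal L_1$ is mistake-driven, at the start of an epoch we know its *plan* $(p_t)$: the hypotheses it will use if it makes no further mistake.

Cut the future greedily into maximal intervals on which the plan has spread at most 2. On each interval choose $f$ with $\sum d(p_t,f)\le2$. If the last interval is infinite, let $f_n$ be the minimizer on its first $n$ rounds. Then $d(f_n,f_{n'})\le4/n$ for $n'\ge n$, so $f_{2^j}$ converges almost everywhere and its limit will serve.

Let $\mathcal L_2$ run $\mathcal L_1$ internally and predict with these functions $f$. Suppose that an epoch $J$ meets $k$ of its intervals, and put $L_J=\sum_{t\in J}d(p_t,c_t)$. During $J$, the tracker $\mathcal L_2$ changes its hypothesis at most $k$ times, and its distances to the active concepts sum to at most $2k+L_J$.

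Extend each of the first $k-1$ intervals by one round. The extended intervals lie in $J$, and the plan has spread greater than 2 on each. Taking every other one gives at least $(k-1)/2$ disjoint intervals. By the triangle inequality, each is a move of $\mathbf c$ or contributes more than 1 to $L_J$. Hence
$$k\le1+2N(J)+2L_J.$$

The expected number of epochs is at most $1+M_T(\mathcal L_1)$, and $\mathbb E\sum_JL_J=M_T(\mathcal L_1)$. Summing over the epochs gives
$$M_T(\mathcal L_2)+H_T(\mathcal L_2)=O(1+M_T(\mathcal L)+N_T).$$
Applying (b) to $\mathcal L_2$ completes the proof of the following.

**Theorem 1.** *For every tracker $\mathcal L$ there is a conservative, mistake-driven tracker $\mathcal L'$ such that, for every concept sequence and every $T$,*
$$M_T(\mathcal L')=O(1+M_T(\mathcal L)+N_T).$$
*If the concepts lie in a given finite class, the hypotheses of $\mathcal L'$ can be taken from that class. Conversely, every conservative tracker has $M_T\ge N_T/2$.*

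One choice of $\mathcal L$ works for all Markov adversaries. For each $m$, take a countable algebra that generates the Borel sets of $(X\times\{0,1\})^m\times X$. Its members are rules that predict from the last $m$ examples and the new instance. A generating algebra approximates every Borel set under every probability measure, so against each adversary these rules have rates arbitrarily close to $\mu$.

Enumerate all the rules, give the $i$th weight $2^{-i}$, and halve a rule's weight when it errs. If the weighted majority makes $m'$ mistakes and rule $i$ makes $m_i$, then $2^{-i-m_i}\le(3/4)^{m'}$. The majority therefore has rate at most $3\mu$. Let $\mathcal L^*$ be the tracker that Theorem 1 produces from it.

**Theorem 2.** *For every Markov adversary, $\mu_c=\Theta(\mu+\nu)$. The upper bound is attained by a conservative, mistake-driven tracker $\mathcal L^*$ that depends only on $P_X$.*

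### 3.2 REVERSIBLE ADVERSARIES

Given the present state of a reversible chain, the past and the future are independent and identically distributed. A predictable future should therefore mirror the past. A sequence that is symmetric about most of its points is nearly constant, apart from an alternation with period two.

The difficulty is that moves can have very different durations. Treating each time scale separately would lose a logarithm, so we prove an inequality that can be summed over all scales.

#### 3.2.1 A reflection inequality

Run a second copy of $\mathcal B$ backward in time, on the same concepts and on independent instances $x_t'$. By reversibility it also errs with probability $\mu$ in each round.

Fix a center $s$, and write $B=B_s$ and $F=F_s$. Let $A$ be the forecast given by $c_{s-1},c_{s-2},\dots$. Let $G$ be the forecast of the backward copy after it has processed round $s$.

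The pair $(A,F)$ is a function of $(Z_{s-j},x_{s-j})_{j\ge0}$, and $(B,G)$ is the same function of $(Z_{s+j},x'_{s+j})_{j\ge0}$. Hence, given $Z_s$, these two pairs are independent and identically distributed.

Put $u_r=\rho_r(F,B)$ and $v_r=\rho_r(G,A)$. The two copies use independent instances, so $\mathbb E[u_rv_r]$ is the probability that the forward copy errs in $(s,s+r]$ and the backward copy errs in $[s-r,s)$.

Mark each round in which either copy errs. Let $\ell$ be the distance from the last mark at or before $s$ to the first mark after $s$, or $\infty$ if either is missing. The values of $1/\ell$ sum to one across each gap between marks, so stationarity gives $\mathbb E[1/\ell]\le2\mu$. With $R$ ranging over $1,2,4,\dots$, we obtain
$$\sum_R\frac{\mathbb E[u_Rv_R]}R\le\sum_R\frac{\Pr[\ell\le2R]}R\le\mathbb E\frac4\ell\le8\mu.\tag{7}$$

Now evaluate $A,B,F,G$ on one common $\xi$, obtaining binary sequences $a,b,f,g$. Let $j$ be the first index at which the four are not all equal. Define
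$$p_r=\Pr_\xi[\,j\le r,\ f_j=b_j\ne a_j=g_j\,],\qquad p'_r=\Pr_\xi[\,j\le r,\ a_j=b_j\ne f_j=g_j\,].$$
In the first event, past and future differ and both copies foresee it. In the second, past and future agree and both copies are wrong. The definitions show that $p_r$ is nondecreasing in $r$ and that
$$p_r\ge\rho_r(A,B)-u_r-v_r,\qquad p'_r\le\min(u_r,v_r),\qquad p_r+p'_r\le1.\tag{8}$$

The difference $p_r'-p_r$ is an inner product. To see this, take orthonormal vectors $e_w$ indexed by binary words. If $a$ and $f$ first differ at an index $i\le r$, put
$$\psi(a,f)=(a_i-f_i)\,e_{a_1\cdots a_{i-1}},$$
and otherwise put $\psi(a,f)=0$. Then $\langle\psi(a,f),\psi(b,g)\rangle$ equals $-1$ on the event defining $p_r$, equals $+1$ on the event defining $p'_r$, and is zero elsewhere.

Let $\Psi(A,F)$ be the square-integrable function $\xi\mapsto\psi(A(\xi),F(\xi))$. Then $p'_r-p_r=\langle\Psi(A,F),\Psi(B,G)\rangle$. The cube of an inner product is the inner product of the third tensor powers. Since the two pairs are conditionally independent with the same law,
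$$\mathbb E[(p'_r-p_r)^3\mid Z_s]=\big\|\mathbb E[\Psi(A,F)^{\otimes3}\mid Z_s]\big\|^2\ge0.$$
Together with (8), this gives
$$\mathbb E(2p_r-1)_+^3\le\mathbb E(p_r-p'_r)_+^3\le\mathbb E(p'_r-p_r)_+^3\le\mathbb E[u_rv_r].$$
The cube has preserved the sign while producing the product $u_rv_r$, which (7) can sum. Making the center explicit, we have proved
$$\mathbb E\,Y_s\le8\mu,\qquad\text{where } Y_s=\sum_R\frac{(2p_{s,R}-1)_+^3}{R}.\tag{9}$$

#### 3.2.2 Large spread forces asymmetry

Let $I$ be an interval of $n\ge2$ rounds. For $s\in I$, let $r_s$ be the distance from $s$ to the nearer end of $I$. Call $s$ *asymmetric* if
$$\sum_{j=1}^{r_s}d(c_{s-j},c_{s+j})\ge3.$$
The *path length* of $I$ is the sum of $d(c_t,c_{t+1})$ over consecutive rounds in $I$. We claim:

> If $I$ has path length at most 1 and $V(I)>145$, then more than $n/12$ of its points are asymmetric.

Suppose that at most $n/12$ points are asymmetric. Say that $t,t'\in I$, possibly equal, are *linked* if they have the same parity and their midpoint is not asymmetric. Let $w_t$ be the sum of $d(c_t,c_{t'})$ over all $t'$ linked to $t$. Grouping the pairs by midpoint gives $\sum_tw_t\le6n$.

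Let $I_0$ be the parity class of the first round of $I$. It has at least $n/2$ points, and each is linked to all but at most $n/12$ of them. Any $t,t'\in I_0$ therefore have at least $n/6$ common links. Averaging the triangle inequality over these gives
$$d(c_t,c_{t'})\le\frac6n(w_t+w_{t'}).$$
Choose $t'\in I_0$ with the smallest $w_{t'}$. Then $\sum_{t\in I_0}d(c_t,c_{t'})\le72$. Each remaining round follows a round of $I_0$, so the remaining rounds contribute at most $72+1$. Thus $V(I)\le145$, which proves the claim.

#### 3.2.3 Counting the moves

Condition on the whole chain $Z$. Group $N_T$ disjoint moves into consecutive sets of 145. This gives $\lfloor N_T/145\rfloor$ disjoint intervals of spread greater than 145, all determined by $Z$.

For such an interval $I$, let $m(I)$ be the conditional expected number of mistakes that the two copies together make in $I$. In expectation, at most $\gamma T$ of the intervals have path length greater than 1, and at most $10\mu T$ have $m(I)>1/5$.

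Let $I$ be any other interval in the collection, let $n$ be its length, and let $R$ be the power of two with $n/2\le R<n$. For an asymmetric $s\in I$ we have $r_s\le R$ and $[s-r_s,s+r_s]\subseteq I$. By (3) and (8),
$$\mathbb E[p_{s,R}\mid Z]\ge\mathbb E[p_{s,r_s}\mid Z]\ge1-e^{-3}-m(I)\ge3/4.$$
Jensen's inequality gives $\mathbb E[Y_s\mid Z]\ge1/(8n)$. By the claim, $\sum_{s\in I}\mathbb E[Y_s\mid Z]\ge1/96$.

It follows from (9) that the expected number of these intervals is at most $768\mu T$. In total,
$$\mathbb E\lfloor N_T/145\rfloor\le(778\mu+\gamma)T.$$
Hence $\nu=O(\mu+\gamma)$. Theorem 2 and (2) now give our main result.

**Theorem 3.** *For every reversible Markov adversary, $\mu_c=O(\mu+\gamma)$. If the adversary is also lazy, then*
$$\mu_c=\Theta(\mu).$$
*The upper bounds are attained by $\mathcal L^*$.*

Without laziness the term $\gamma$ cannot simply be dropped. A chain that alternates between a concept and its complement is reversible and has $\mu=0$, but $\mu_c>0$ by (4).

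### 3.3 IRREVERSIBLE ADVERSARIES

Now let the adversary be lazy but otherwise arbitrary. If $\mu=0$, then (2) gives $\nu=0$, so assume $\mu>0$. We show that the chain cannot keep exact time. A predictable concept sequence must therefore be insensitive to small shifts in time, and this limits its number of moves.

#### 3.3.1 Shifts in time

Fix $R$ and put $\delta_R(j)=\mathbb E\rho_R(B_0,B_j)$. This function is subadditive in $j$. By (2) and (3),
$$\delta_R(1)\le\mu R.\tag{10}$$

For a forecast $F$, let $\phi(F)$ be the function that maps $\xi$ to $e_w$, where $w$ consists of the first $R$ symbols of $F(\xi)$. This is a unit vector in a Hilbert space, and $|\phi(F)-\phi(G)|^2=2\rho_R(F,G)$. Define
$$f_t(z)=\mathbb E[\phi(B_t)\mid Z_0=z].$$
Then $f_{t+1}=Kf_t$ and $|f_t(z)|\le1$. Norms $\|\cdot\|$ and inner products of functions of $z$ are taken with respect to $\pi$. Put
$$\epsilon_t=\mathbb E|\phi(B_t)-f_t(Z_0)|^2=1-\|f_t\|^2.$$

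Continue $\mathcal B$ after round 0 for $t$ rounds on fresh instances, with its own predictions as labels, and let $F'$ be its forecast from that point. By comparison with a real run, $\mathbb E\rho_R(F',B_t)\le(t+R)\mu$. Given $Z_0$, the forecasts $F'$ and $B_t$ are independent. The conditional mean minimizes squared error, so
$$\epsilon_t\le2(t+R)\mu\le\epsilon:=8\mu R\qquad(0\le t\le3R).$$
By stationarity and the triangle inequality, whenever $t+j\le3R$,
$$2\delta_R(j)\le3\big(2\epsilon+\|f_t-f_{t+j}\|^2\big).\tag{11}$$
We bound the last term in two ways.

The first uses only laziness. Write $K=(\mathrm{Id}+K')/2$ with $K'$ stochastic. In $t$ rounds the chain takes a $\mathrm{Bin}(t,\frac12)$ number of steps of $K'$. The total variation distance between $\mathrm{Bin}(t,\frac12)$ and $\mathrm{Bin}(t+1,\frac12)$ is half the largest atom of the former, which is at most $1/(2\sqrt t)$.

For $j\le\sqrt R$, the laws of $B_R$ and $B_{R+j}$ given $Z_0$ can therefore be coupled to agree with probability at least $1/2$. The triangle inequality on that event yields $\|f_R-f_{R+j}\|^2\le4(\epsilon_R+\epsilon_{R+j})$. By (11),
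$$\delta_R(j)=O(\mu R)\qquad(j\le\sqrt R).\tag{12}$$

The second bound uses $\eta$. Let $g,h$ be vector-valued functions with $|g(z)|\le1$. Stationarity gives $\sum_{z'}(q(z,z')-q(z',z))=0$, so
$$\langle g,Kh\rangle-\langle Kg,h\rangle=\sum_{z,z'}(q(z,z')-q(z',z))\,\langle g(z),h(z')-h(z)\rangle.$$
By Cauchy–Schwarz, its absolute value is at most $(2\eta\,\mathbb E|h(Z_1)-h(Z_0)|^2)^{1/2}$. On the other hand,
$$\|h\|^2-\|Kh\|^2=\frac12\sum_{z,y,y'}\pi(z)K(z,y)K(z,y')|h(y)-h(y')|^2\ge\frac12\mathbb E|h(Z_1)-h(Z_0)|^2,$$
where we kept the terms with $y=z$ or $y'=z$ and used laziness. Thus
$$|\langle g,Kh\rangle-\langle Kg,h\rangle|\le2\sqrt{\eta(\|h\|^2-\|Kh\|^2)}.$$

Let $2j\le R$ and $R\le t<2R$. Apply this inequality to $g=f_{t-i-1}$ and $h=f_{t+i}$ for $0\le i<j$. The inner products telescope, giving
$$\begin{aligned}\|f_{t-j}-f_{t+j}\|^2&\le2\epsilon_t+2\big(\langle f_t,f_t\rangle-\langle f_{t-j},f_{t+j}\rangle\big)\\&\le2\epsilon+4\sum_{i<j}\sqrt{\eta(\epsilon_{t+i+1}-\epsilon_{t+i})}.\end{aligned}$$
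By concavity of the square root, the average over $t$ is at most $2\epsilon+4j\sqrt{\eta\epsilon/R}$. Now (11) handles even shifts, and (10) with subadditivity handles odd ones. We obtain
$$\delta_R(j)=O\big(\mu R+j\sqrt{\mu\eta}\big)\qquad(j\le R).\tag{13}$$

#### 3.3.2 Counting the moves

Let $I=(n,2n]$ and $R=2n$. Fix an integer $k\ge2$, and put $J=\lceil R/k^2\rceil\le n$. Call a shift $j$ *visible* if $\sum_{t=1}^Rd(c_t,c_{t+j})\ge1$. By (3), this has probability at most $2\delta_R(j)$.

Suppose that fewer than $J/2$ of the shifts in $[0,2J)$ are visible. For each $1\le j\le J$ there is then an $i\in[0,J)$ such that neither $i$ nor $i+j$ is visible. The triangle inequality gives $\sum_{t\in I}d(c_t,c_{t+j})<2$. Splitting a longer shift into at most $k$ short ones, we get
$$\sum_{t:\ t,\,t+j\in I}d(c_t,c_{t+j})\le2k\qquad(j\le kJ).$$

Cut $I$ into blocks of length $kJ$, the last possibly shorter. There are at most $k$ blocks. A block of length $l$ has spread at most $\frac2l\sum_{t<t'}d(c_t,c_{t'})$, where the sum is over its pairs of rounds. So the blocks of any one length have total spread at most $4k$. There are at most two lengths, and (1) gives $N(I)\le9k$. By Markov's inequality,
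$$\Pr[N(I)>9k]\le8\max_{j<2J}\delta_R(j).\tag{14}$$
By stationarity this holds for every interval of length $n$.

The right side of (14) is $O(\mu n)$ for either of the choices
$$k_n=2\lceil(2n)^{1/4}\rceil,\qquad k_n=2\lceil(1+\eta/\mu)^{1/4}\rceil.$$
If $J=1$, this follows from (10). Otherwise $2J\le4R/k_n^2$, and it follows from (12) for the first choice and from (13) for the second.

Call an interval of length $n$ *busy* if it contains more than $9k_n$ disjoint moves. Take an interval $I_0$ whose length $n_0$ is the power of two in $[1/\mu,2/\mu)$. Bisect it if it is busy, and continue in the same way with the halves. By (1),
$$N(I_0)\le9k_{n_0}+\sum_{\text{busy dyadic }I\subseteq I_0}(1+18k_{|I|}).$$
There are $n_0/n$ dyadic intervals of length $n$, and each is busy with probability $O(\mu n)$. Hence
$$\nu\le\frac{\mathbb EN(I_0)+1}{n_0}=O\Big(\mu\sum_{n=1,2,4,\dots,n_0}k_n\Big).$$
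For the first choice the sum is $O(\mu^{-1/4})$. For the second it has $O(\log(2/\mu))$ equal terms. Theorem 2 now gives the following.

**Theorem 4.** *For every lazy Markov adversary with $\mu>0$,*
$$\mu_c=O(\mu^{3/4})\qquad\text{and}\qquad\mu_c=O\big(\mu^{3/4}(\mu+\eta)^{1/4}\log(2/\mu)\big).$$
*If $\mu=0$, then $\mu_c=0$. These bounds are attained by $\mathcal L^*$.*

## 4 HALF-PLANES

We show that Theorem 4 is sharp for the class $\mathsf{HS}_2$ of half-planes through the origin, with instances uniform on the unit circle.

Take an integer $L\ge27$, put $\theta=1/L$, and choose a bias $b\in[\theta^{1/3},1]$. In each round the normal vector stays fixed with probability $1/2$, and turns by $\pm\pi\theta$ radians with probabilities $(1\pm b)/4$. This is a lazy chain on a cycle of length $2L$. One step has distance $\theta$, and $\eta=b^2$.

### 4.1 AN ANTICIPATING TRACKER

Work in a frame that rotates at the mean velocity of the concept. In this frame the instances are still independent and uniform, and the concept performs a centered random walk. Predict the label of the nearest of the last $m$ instances.

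A mistake requires one of two events. The first is that the current boundary separates the new instance from that neighbor. The arc between them covers an expected fraction $1/(2(m+1))$ of the circle, so by rotation invariance this event has probability at most $1/(m+1)$.

The second is that the neighbor's label has changed since it was observed. Its position is uniform and independent of its age and of the walk. So this event has probability at most $\theta\sqrt m$. Taking $m=\lceil\theta^{-2/3}\rceil$ gives $\mu\le3\theta^{2/3}$.

### 4.2 CONSERVATIVE TRACKERS

Let $n=\lceil2/\sqrt{b\theta}\rceil$, which is at most $L$. Let $\Delta_t$ be the signed number of steps from round $t$ to round $t+n$. It has mean $nb/2$ and variance at most $n/2$. Pairing each $t\le n$ with $t+n$ gives
$$V([1,2n])\ge U:=\theta\sum_{t=1}^n|\Delta_t|.$$

We have $\mathbb EU\ge\theta n^2b/2\ge2$. Since $nb^2\ge2$,
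$$\mathbb EU^2\le\theta^2n^2(n^2b^2/4+n/2)\le2(\mathbb EU)^2.$$
By the Paley–Zygmund inequality, $[1,2n]$ is a move with probability at least $1/8$. Thus $\nu\ge1/(16n)$, and (4) gives $\mu_c\ge\sqrt{b\theta}/96$.

**Theorem 5.** *For every integer $L\ge27$, $\theta=1/L$ and $b\in[\theta^{1/3},1]$, there is a lazy Markov adversary on $\mathsf{HS}_2$ with*
$$\eta=b^2,\qquad\mu\le3\theta^{2/3},\qquad\mu_c\ge\sqrt{b\theta}/96.$$
*In particular $\mu_c=\Omega\big(\mu^{3/4}(\mu+\eta)^{1/4}\big)$, and for $b=1$, $\mu_c=\Omega(\mu^{3/4})$.*

## 5 CONCLUSIONS

Up to constant factors, conservatism costs one mistake for each move of the concept. Under lazy reversible drift every tracker already pays this cost, so anticipation and the correctly labeled examples together are worth only a constant factor. Under lazy irreversible drift anticipation can be worth more, but it can at best turn a rate $\mu_c$ into one of order $\mu_c^{3/2}$.

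Our tracker knows $P_X$ and remembers its mistakes, so it is not incremental in the sense of Kuh, *et al.* We make no claim about its running time. We have not determined the best constant in Theorem 3, or how much of the logarithm in Theorem 4 is necessary.
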